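# Tight Upper Bounds on Classifier Unfairness from Population Statistics with Smoothed Base Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The rates of true and predicted labels in each of several sub-populations determine the smallest unfairness $V$ that a classifier can have. Sabato and Yom-Tov (2020) introduced this lower bound and asked whether the same statistics can give meaningful upper bounds. We show that they can, for any number $k$ of labels, if the base rates are slightly unpredictable. We assume that, given the classifier's confusion matrices, the label counts are independent across sub-populations and fluctuate at a relative scale $\sigma$. The confusion matrices themselves are arbitrary.

If each label is spread over at least a large constant times $k/\sigma^2$ sub-populations, then with probability $0.99$ the true unfairness is $O(k^{3/4}\sqrt{V/\sigma})$. For binary classifiers whose overall error rates are bounded away from $0$ and $1$, it is $O(V/\sigma)$. With $O(\log k)$ times as many sub-populations, the error is also determined to within $O(V/\sigma)$. A single linear program computes the bounds. In this model, for small $\sigma$, no procedure improves the rate $k^{3/4}\sqrt{V/\sigma}$ by more than a constant factor, even with arbitrarily many sub-populations.

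## 1. Introduction

Imagine a regulator who must decide whether to approve a proprietary diagnostic classifier. The vendor reports how often each diagnosis is predicted in each state, and a health agency reports how often it truly occurs there. The two sources cannot be linked at the level of individuals. For binary classifiers, Sabato & Yom-Tov (2020) showed how to compute from these statistics the best possible lower bound on

$$\texttt{disc}_\beta:=\beta\cdot\texttt{unfairness}+(1-\beta)\cdot\texttt{error},\qquad \beta\in[0,1].$$

Here `unfairness` is the fraction of the population on which the classifier departs from a baseline that satisfies equalized odds (Hardt et al., 2016).

A lower bound can justify rejecting a classifier, but approval requires an upper bound. Sabato & Yom-Tov left upper bounds as an open problem and noted that further assumptions might be needed. Some assumption is indeed needed. Let half of every state be positive, and let the classifier be always right in some states and always wrong in the others. Its statistics are those of a perfect classifier.

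This example is fragile, because it requires false positives and false negatives to cancel exactly. If prevalence moves a little after the classifier is fixed, the cancellation fails and the statistics show it. We therefore study the problem in the spirit of smoothed analysis. An adversary chooses the behavior of the classifier in every region, together with the approximate base rates, and the actual base rates then fluctuate. We ask:

- If the statistics have a nearly fair explanation, is the classifier itself nearly fair?
- Is its error close to the error of that explanation?
- How many regions are needed, and could another procedure do better?

Let $V_1$ be the best-case unfairness, $k$ the number of labels, and $\sigma$ the relative scale of the fluctuations. Suppose that the fluctuations are independent across regions, and that each label is spread over at least a large constant times $k/\sigma^2$ regions. Our main result is that, with probability $0.99$,

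$$V_1\ \le\ \texttt{unfairness}\ \le\ O\big(k^{3/4}\sqrt{V_1/\sigma}\big). \tag{1}$$

No assumption is made on the fairness, accuracy or form of the classifier. The square root disappears when the entries of the overall confusion matrix are bounded away from zero. With $O(\log k)$ times as many regions, the error is determined to within $O(V_1/\sigma)$.

We also show that for $\sigma\le1/48$, Eq. (1) is optimal in $k$, $\sigma$ and $V_1$ simultaneously, among all procedures that see only the statistics. In addition, $\Omega(k)$ regions are necessary for any bound that vanishes with $V_1$.

**Paper structure.** Section 2 defines the setting, and Section 3 defines the smoothness assumption. Section 4 gives the upper bounds and the procedure that computes them. Section 5 shows that they are tight, and Section 6 discusses limitations. The longer proofs are in the appendices.

### Related work

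The closest works are Sabato & Yom-Tov (2020) and its multiclass extension by Sabato et al. (2025). When only population statistics are available, both study the best case. The upper bounds of the latter work in that setting bound the best-case value, not the unfairness of the audited classifier. The measure itself is an instance of the mixture index of fit of Rudas et al. (1994). Kallus et al. (2022) derive identified sets for disparities when the protected attribute is the unlinked variable.

Several results determine or bound the error from information about fairness. Tang et al. (2022) estimate multiclass risk from label proportions when all regions share their class-conditional feature distributions, which forces equalized odds. Kleinberg et al. (2017) and Elzayn & Goldin (2026) relate the error of calibrated scores to their fairness violations. We must instead infer fairness from the statistics.

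Recovering confusion matrices from their margins is a problem of ecological inference. Duncan & Davis (1953) give assumption-free bounds. Goodman's regression (1953) and the basic model of King (1997) assume that the unknown rates are unrelated to the composition of the region. Under full independence, the distribution of these rates can be estimated by random-coefficient methods (Beran & Hall, 1992; Gaillac & Gautier, 2022). Jiang et al. (2020) obtain partial identification when the dependence is linear. We allow any dependence on the predictable part of the composition.

Our model follows Spielman & Teng (2004) and the bounded-density formulation of Beier & Vöcking (2004). The idea that exact cancellations are not generic is familiar from the faithfulness assumption in causal inference (Meek, 1995). Our main proof builds on the small-ball method of Mendelson (2015). The added difficulty is that every region has its own regression coefficients, and a few regions may carry all of the unfairness.

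## 2. Setting and Notations

The label set is $\mathcal Y=\{0,\dots,k-1\}$, with $k\ge2$. The protected attribute takes values in a set $\mathcal G$ of $n$ *regions*. The *cell* $(g,y)$ consists of the individuals in region $g$ with true label $y$. Its size is a real number $N_g^y\ge0$. Let $N_g:=(N_g^y)_{y\in\mathcal Y}$ and $N:=\sum_{g,y}N_g^y$. For a quantity $f$ indexed by cells, write

$$\operatorname{avg}[f]:=\frac1N\sum_{g,y}N_g^yf_g^y .$$

The classifier has a row-stochastic confusion matrix $A_g$ in each region. Its entry $A_g^{yj}$ is the probability of predicting $j$ in cell $(g,y)$. We write $A_g^y$ for a row and $A_g^{\cdot j}$ for a column. The predicted counts are $\hat N_g^j:=\langle N_g,A_g^{\cdot j}\rangle$, and the auditor sees only

$$\texttt{Inputs}:=\{(N_g^y/N,\ \hat N_g^y/N)\}_{g\in\mathcal G,\,y\in\mathcal Y}.$$

The error is $\texttt{error}:=\operatorname{avg}[1-A_g^{yy}]$. Following Sabato & Yom-Tov (2020) and Sabato et al. (2025), `unfairness` is the minimum of $\operatorname{avg}[\eta]$ over stochastic *baseline* matrices $B$ and numbers $\eta_g^y\in[0,1]$ such that

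$$A_g^{yj}\ge(1-\eta_g^y)B^{yj}\qquad\text{for all }g,y,j. \tag{2}$$

Let $\mathrm{TV}$ denote total variation distance. Eq. (2) implies $\mathrm{TV}(A_g^y,B^y)\le\eta_g^y$.

The *overall* confusion matrix $\bar A$ has rows $\bar A^y:=\sum_gN_g^yA_g^y/\sum_gN_g^y$. We denote its smallest entry by $\kappa$. We also consider a difference-based measure of the violation of equalized odds,

$$\texttt{gap}:=\operatorname{avg}[\mathrm{TV}(A_g^y,\bar A^y)].$$

An *explanation* of `Inputs` is any family of confusion matrices that produces the same predicted counts from the same cell sizes. Let $V_\beta$ be the smallest value of $\texttt{disc}_\beta$ over all explanations. For $k=2$, this is the lower bound of Sabato & Yom-Tov (2020).

## 3. Quantifying Unpredictability

We let the cell sizes, and possibly the confusion matrices, be random. We call their joint distribution an *instance*. Fix deterministic *ceilings* $c_g^y\ge0$ such that $c^y:=\sum_gc_g^y>0$ for every $y$. For $v\in\mathbb R^k$, define

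$$\|v\|_g:=\Big(\sum_y(c_g^yv^y)^2\Big)^{1/2}.$$

**Definition 3.1.** Let $\sigma\in(0,1]$. An instance is *$\sigma$-smooth* if, conditioned on all the confusion matrices, the vectors $N_g$ are independent, satisfy $0\le N_g^y\le c_g^y$, and satisfy

$$\mathbb P\big[\,|\langle N_g,v\rangle|<t\sigma\|v\|_g\,\big]\le t\qquad\text{for all }v\in\mathbb R^k,\ t>0. \tag{3}$$

In words, no linear combination of the cell sizes of a region can be relied upon to cancel to a relative precision much finer than $\sigma$. Eq. (3) implies that cells with a positive ceiling are almost surely nonempty, so $\bar A$ is well defined.

**Example 3.2 (independent shocks).** Fix any ceilings and confusion matrices. Let $N_g^y=c_g^y\xi_g^y$, where the $\xi_g^y\in[0,1]$ are independent and have densities at most $1/\gamma$. For instance, they may be uniform on $[1-\gamma,1]$. A linear combination of such variables with a unit coefficient vector has density at most $\sqrt2/\gamma$ (Rudelson & Vershynin, 2015, Theorem 1.2, which combines results of Rogozin and Ball). Hence the instance is $(\gamma/3)$-smooth.

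**Example 3.3 (fixed region sizes).** Let $k=2$ and fix the confusion matrices. Let region $g$ have a fixed size $w_g$ and prevalence $\pi_g\xi_g$, where $\pi_g\in(0,1]$ and the $\xi_g$ are as above. With ceilings $(w_g,w_g\pi_g)$, the instance is $(\gamma/10)$-smooth, however rare the positive label is.

To check this, put $x=v^0$ and $z=\pi_g(v^1-v^0)$. Then $\langle N_g,v\rangle=w_g(x+z\xi_g)$ and $\|v\|_g\le w_g(2|x|+|z|)$. If $|x|\le2|z|$, the event in Eq. (3) confines $\xi_g$ to an interval of length $10t\sigma$. Otherwise $|\langle N_g,v\rangle|\ge\|v\|_g/5$, and the event is empty for $t\le1$.

We measure how widely the labels are spread by

$$H:=\sum_y\sum_g(c_g^y/c^y)^2 .$$

If no region holds more than a $1/m$ share of any $c^y$, then $H\le k/m$. Equal ceilings give $H=k/n$.

We use smoothness through two consequences. Suppose that $s\ge0$ and $\mathbb P[|X|<ts]\le t$ for all $t>0$. Then for every $\ell\ge0$ and every event $E$,

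$$\mathbb E\min(|X|,\ell)\ge\tfrac12\min(s,\ell),\qquad \mathbb E[|X|\mathbf 1_E]\ge\tfrac12s\,\mathbb P[E]^2. \tag{4}$$

Both are trivial if $s=0$. Otherwise, for the first, integrate $\mathbb P[|X|\ge x]\ge1-x/s$ over $[0,\min(s,\ell)]$. For the second, integrate $\mathbb P[|X|\ge x,\,E]\ge\mathbb P[E]-x/s$ over $[0,s\mathbb P[E]]$.

## 4. Upper-bounding Classifier Discrepancy from Population Statistics

For a matrix $B\in[0,1]^{k\times k}$, define

$$\texttt{res}(B):=\frac1{2N}\sum_{g,j}\big|\hat N_g^j-\langle N_g,B^{\cdot j}\rangle\big|,\qquad \texttt{err}(B):=\operatorname{avg}[1-B^{yy}].$$

Both are computable from `Inputs`. Let $\hat B$ minimize $\texttt{res}(B)$ over stochastic matrices, and put $\texttt{res}:=\texttt{res}(\hat B)$. This minimization is a linear program.

For any explanation $\{A'_g\}$ and any stochastic $B$, the triangle inequality gives

$$\texttt{res}(B)\le\operatorname{avg}[\mathrm{TV}(A_g'^{\,y},B^y)]. \tag{5}$$

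Taking $B$ to be the baseline of an explanation, then $\bar A$, and then the identity $I$, we obtain

$$\texttt{res}\le V_1\le\texttt{unfairness},\qquad \texttt{res}\le\texttt{gap},\qquad (1-\beta)\,\texttt{res}(I)\le V_\beta. \tag{6}$$

To reverse these inequalities, we use an unobserved counterpart of $\texttt{res}(B)$ in which nothing can cancel:

$$\texttt{dev}(B):=\frac1N\sum_{g,j}\|A_g^{\cdot j}-B^{\cdot j}\|_g .$$

**Lemma 4.1.** *Suppose that $N_g^y\le c_g^y$ for all cells. For every $B\in[0,1]^{k\times k}$,*

$$|\texttt{error}-\texttt{err}(B)|\le\texttt{dev}(B),\qquad \texttt{gap}\le\sqrt k\,\texttt{dev}(B).$$

*In addition, $\texttt{unfairness}\le\min\{\texttt{error},\,2\sqrt{k\cdot\texttt{gap}}\}$, and $\texttt{unfairness}\le\texttt{gap}/\kappa$ if $\kappa>0$.*

*Proof.* The first claim follows from $N_g^j|A_g^{jj}-B^{jj}|\le\|A_g^{\cdot j}-B^{\cdot j}\|_g$.

For the second, let $D:=\operatorname{avg}[\|A_g^y-B^y\|_1]$. Applying Cauchy–Schwarz in each column gives $D\le\sqrt k\,\texttt{dev}(B)$. Convexity gives $\operatorname{avg}[\|\bar A^y-B^y\|_1]\le D$. Hence $2\,\texttt{gap}\le 2D$.

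The choice $B=I$ and $\eta_g^y=1-A_g^{yy}$ satisfies Eq. (2), so $\texttt{unfairness}\le\texttt{error}$.

Finally, fix $\theta\in(0,1/k]$. Obtain $q^y$ from $\bar A^y$ by setting all entries smaller than $\theta$ to zero. Then $q^y\ne0$ and $\|q^y\|_1\ge1-k\theta$. With $t_g^y:=\mathrm{TV}(A_g^y,\bar A^y)$, we have $A_g^y\ge(1-t_g^y/\theta)_+\,q^y$ entrywise. So the baseline rows $q^y/\|q^y\|_1$ satisfy Eq. (2) with

$$\eta_g^y=1-(1-t_g^y/\theta)_+\|q^y\|_1\le t_g^y/\theta+(1-\|q^y\|_1).$$

Thus $\texttt{unfairness}\le\texttt{gap}/\theta+k\theta$. If $0<\texttt{gap}\le1/k$, take $\theta=\sqrt{\texttt{gap}/k}$. For other values of `gap`, the square-root bound is trivial. Taking $\theta=\kappa$ removes no entries, and gives the last claim. ∎

We first treat the simple case in which the baseline is chosen before the cell sizes are drawn.

**Proposition 4.2.** *Consider a $\sigma$-smooth instance, a fixed matrix $B\in[0,1]^{k\times k}$ and $\rho\in(0,1)$. With probability at least $1-\rho$, $\texttt{dev}(B)\le4\,\texttt{res}(B)/(\rho\sigma)$.*

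*Proof.* Condition on the confusion matrices. Then $S:=\sigma N\,\texttt{dev}(B)$ is deterministic, and we may assume $S>0$. Let $X_{gj}:=\langle N_g,A_g^{\cdot j}-B^{\cdot j}\rangle$, so that $\sum_{g,j}|X_{gj}|=2N\,\texttt{res}(B)$. Let $E$ be the event that this sum is smaller than $\rho S/2$. By Eq. (4),

$$\tfrac12S\,\mathbb P[E]^2\le\mathbb E\Big[\mathbf 1_E\sum_{g,j}|X_{gj}|\Big]\le\tfrac12\rho S\,\mathbb P[E].$$

Hence $\mathbb P[E]\le\rho$. ∎

Taking $B=I$ shows that for any $n$ and $k$, with probability at least $1-\rho$,

$$\texttt{disc}_\beta\le\texttt{error}\le\frac{4\,\texttt{res}(I)}{\rho\sigma}\le\frac{4V_\beta}{\rho\sigma(1-\beta)}\qquad\text{for all }\beta<1. \tag{7}$$

This certifies fairness only for classifiers that are almost perfect. For other classifiers the baseline must be fitted to the same statistics, and the fit might absorb the evidence of unfairness. Our main theorem shows that this does not happen when $H$ is small.

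**Theorem 4.3.** *There is an absolute constant $C$ for which the following holds. Consider a $\sigma$-smooth instance, let $\rho\in(0,1)$, and put $K:=336/(\rho\sigma)$.*

*(a) If $H\le(\rho\sigma)^2/(C\ln(7/\rho))$, then with probability at least $1-\rho$,*

$$\texttt{res}\le\texttt{gap}\le K\sqrt k\cdot\texttt{res},$$

$$\texttt{res}\le V_1\le\texttt{unfairness}\le2k^{3/4}\sqrt{K\cdot\texttt{res}},$$

*and, if $\kappa>0$, $\texttt{unfairness}\le K\sqrt k\cdot\texttt{res}/\kappa$.*

*(b) If $H\le(\rho\sigma)^2/(C\ln(7k/\rho))$, then with probability at least $1-\rho$, the conclusions of (a) hold and, simultaneously for all $B\in[0,1]^{k\times k}$,*

$$|\texttt{error}-\texttt{err}(B)|\le\texttt{dev}(B)\le K\cdot\texttt{res}(B).$$

Appendix A contains the proof. It splits each residual into a bounded part and an overflow. The bounded parts concentrate uniformly over all baselines, while the overflow is controlled at a single baseline that does not depend on the fluctuations. This is why the bounds have no additive term, even if only one region is treated unfairly.

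The proof of the bound on `gap` does not use the number of predicted values. That bound therefore also holds for a risk score with any finite number of levels, with $k$ counting only the true labels.

The theorem makes the best-case trade-off between fairness and accuracy informative in both directions.

**Corollary 4.4.** *Under the assumptions of Theorem 4.3(b), the following holds with probability at least $1-2\rho$. Every explanation with unfairness $U'$ and error $e'$ satisfies $|\texttt{error}-e'|\le(K+1)U'$. If $\kappa>0$, then also*

$$V_\beta\le\texttt{disc}_\beta\le(2K\sqrt k/\kappa)\,V_\beta\qquad\text{for all }\beta\in[0,1].$$

*Proof.* Assume the conclusions of Theorem 4.3(b) and Eq. (7). Let $B'$ be the baseline of the explanation. Then $|e'-\texttt{err}(B')|\le U'$, and $\texttt{res}(B')\le U'$ by Eq. (5). This gives the first claim.

For $\beta\le1/2$, the second claim follows from Eq. (7). For $\beta\ge1/2$, take an explanation that attains $V_\beta$. Since $\texttt{res}\le U'$,

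$$\texttt{disc}_\beta\le\big(K\sqrt k/\kappa+K+1\big)\beta U'+(1-\beta)e'.$$

As $\kappa\le1/k$, we have $K+1\le K\sqrt k/\kappa$, and the claim follows. ∎

Algorithm 1 summarizes the procedure. It runs in time polynomial in the size of `Inputs`, and it does not need to compute $V_1$.

> **Algorithm 1** Two-sided bounds from population statistics
>
> **Input:** `Inputs`, smoothness $\sigma$, failure probability $\rho$.
>
> **Output:** Intervals for `unfairness` and `error`, valid under Theorem 4.3(a) and 4.3(b), respectively.
>
> 1. Find a stochastic matrix $\hat B$ that minimizes $\texttt{res}(B)$.
> 2. Set $r\leftarrow\texttt{res}(\hat B)$ and $K\leftarrow336/(\rho\sigma)$.
> 3. Return $[r,\ 2k^{3/4}\sqrt{Kr}]$ and $[\texttt{err}(\hat B)-Kr,\ \texttt{err}(\hat B)+Kr]$.

## 5. Tightness of the Upper Bounds

The two theorems of this section are proved in Appendix B.

### 5.1. Optimality of the Rate

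One might hope to improve on Algorithm 1 by using the entire distribution of the residuals. The next theorem rules this out in the worst case.

**Theorem 5.1.** *Let $k\ge2$, $0<\sigma\le1/48$ and $0<\nu\le12\sigma k^{-3/2}$. For every $n$ there are two $\sigma$-smooth instances with unit ceilings, defined on one probability space, whose `Inputs` are identical. With probability tending to $1$ as $n\to\infty$:*

- *the first has $\texttt{unfairness}\le\nu$;*
- *the second has $\texttt{unfairness}\ge k^{3/4}\sqrt{\nu/\sigma}\,/\,9000$;*
- *if $k=2$, their errors differ by at least $\nu/(3000\sigma)$.*

Consider any procedure that, on every $\sigma$-smooth instance, upper-bounds `unfairness` with probability at least $2/3$. Its output has the same distribution on the two instances. So with probability $2/3-o(1)$, it reports $\Omega(k^{3/4}\sqrt{\nu/\sigma})$ for a classifier whose true unfairness is at most $\nu$. The range of $\nu$ includes every positive level at which the square-root bound of Theorem 4.3 is below $1$.

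The other dependencies are tight in the same sense. By Lemma 4.1, the second instance has $\texttt{gap}=\Omega(\sqrt k\,\nu/\sigma)$. The last item of the theorem shows that the factor $1/\sigma$ in the bound on the error is necessary.

### 5.2. The Number of Regions

For equal ceilings and fixed $\sigma$ and $\rho$, Theorem 4.3(a) requires $O(k)$ regions. This order is necessary.

**Theorem 5.2.** *If $2\le n\le k/360^2$, there is a $(1/6)$-smooth instance with unit ceilings in which $\texttt{unfairness}\ge1/9$ always, while $V_1=0$ with probability at least $0.9$.*

## 6. Discussion

When base rates are smooth and the labels are spread over enough regions, a classifier whose statistics look nearly fair is nearly fair, and we have determined the worst-case rate of this implication. Corollary 4.4 also suggests a reason for the empirical finding of Sabato & Yom-Tov (2020) that their lower bound is often within a small factor of the truth.

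The results have limitations. We have not optimized the constants, and those of Theorem 4.3 are far too large for a study of fifty states. Proposition 4.2 has small constants, but needs a baseline fixed in advance. The auditor must supply $\sigma$ and a bound on $H$. Smoothness can also fail if the vendor tunes the classifier after seeing the audited base rates, so the classifier should be frozen before the audit period.

Finally, Theorem 5.1 uses the full generality of Definition 3.1. Narrower models, such as shocks with a known distribution, might permit sharper certificates.

## A. Proof of Theorem 4.3

We use three standard facts (see, e.g., Boucheron et al., 2013). Let $Z_g$ be independent random variables, and let $\varepsilon_g$ be independent uniform signs.

- **Symmetrization.** For uniformly bounded functions $f_{g,t}$,
$$\mathbb E\sup_t\sum_g\big(\mathbb Ef_{g,t}(Z_g)-f_{g,t}(Z_g)\big)\le2\,\mathbb E\sup_t\sum_g\varepsilon_gf_{g,t}(Z_g).$$
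- **Contraction.** For a bounded set $T$ of vectors and $1$-Lipschitz functions $\psi_g$,
$$\mathbb E\sup_{x\in T}\sum_g\varepsilon_g\psi_g(x_g)\le\mathbb E\sup_{x\in T}\sum_g\varepsilon_gx_g.$$
- **Bounded differences.** If changing $Z_g$ changes $f$ by at most $h_g$, then for $x\ge0$,
$$\mathbb P\Big[f>\mathbb Ef+x\big(\textstyle\sum_gh_g^2\big)^{1/2}\Big]\le e^{-2x^2}.$$

Throughout this appendix we condition on the confusion matrices. For a column $j$ and $b\in[0,1]^k$, let

$$F_j(b):=\sum_g|\langle N_g,A_g^{\cdot j}-b\rangle|,\qquad \Phi_j(b):=\sum_g\|A_g^{\cdot j}-b\|_g,\qquad\Phi_j^*:=\min_b\Phi_j(b).$$

The function $\Phi_j$ is deterministic. Moreover, $2N\,\texttt{res}(B)=\sum_jF_j(B^{\cdot j})$ and $N\,\texttt{dev}(B)=\sum_j\Phi_j(B^{\cdot j})$.

**Lemma A.1.** *Consider a $\sigma$-smooth instance, a column $j$ and $\tau\in(0,1]$. There are nonnegative random variables $M_j$ and $\Gamma_j$ such that*

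$$\mathbb EM_j\le\tau\Phi_j^*,\qquad \mathbb P\big[\Gamma_j>(10+x)\sqrt H\big]\le e^{-2x^2}\quad\text{for all }x\ge0,$$

*and, simultaneously for all $b\in[0,1]^k$,*

$$F_j(b)\ge\frac{\tau\sigma}6\big(\Phi_j(b)-M_j\big)-2\Gamma_j\Phi_j(b). \tag{8}$$

*Proof.* We drop the index $j$ and write $a_g:=A_g^{\cdot j}$. Let $b^*$ minimize $\Phi$, and put

$$r_g:=\langle N_g,a_g-b^*\rangle,\qquad d_g:=\|a_g-b^*\|_g.$$

Call region $g$ *hidden* if $|r_g|<\tau\sigma d_g$. Let $M$ be the sum of $d_g$ over the hidden regions. By Eq. (3), $\mathbb EM\le\tau\Phi^*$.

Define $\|v\|_*:=(\sum_y(c^yv^y)^2)^{1/2}$ and $h_g:=(\sum_y(c_g^y/c^y)^2)^{1/2}$, so that $\sum_gh_g^2=H$. Regions with $h_g=0$ are empty, and we discard them. For all $v$,

$$|\langle N_g,v\rangle|\le h_g\|v\|_*,\qquad\|v\|_g\le h_g\|v\|_*,\qquad\|v\|_*\le\sum_g\|v\|_g. \tag{9}$$

These follow from Cauchy–Schwarz, from $c_g^y/c^y\le h_g$, and from the triangle inequality, respectively.

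*Step 1: the bounded parts concentrate.* For $\lambda\ge0$ and $\|v\|_*\le1$, let

$$\phi_g(\lambda,v):=\min\big(|\lambda r_g-\langle N_g,v\rangle|,\ h_g\big),\qquad\Gamma:=\sup_{\lambda,v}\sum_g\big(\mathbb E\phi_g(\lambda,v)-\phi_g(\lambda,v)\big).$$

Taking $(\lambda,v)=(0,0)$ shows that $\Gamma\ge0$. Let $T_g(\lambda)$ be $\lambda r_g$ truncated to $[-2h_g,2h_g]$. Since $|\langle N_g,v\rangle|\le h_g$, replacing $\lambda r_g$ by $T_g(\lambda)$ leaves $\phi_g$ unchanged. Symmetrization and contraction therefore give

$$\mathbb E\Gamma\le2\,\mathbb E\sup_\lambda\sum_g\varepsilon_gT_g(\lambda)+2\,\mathbb E\sup_v\sum_g\varepsilon_g\langle N_g,v\rangle .$$

The second supremum is the Euclidean norm of $(\sum_g\varepsilon_gN_g^y/c^y)_y$. Its expectation is at most $\sqrt H$.

For the first supremum, condition on the cell sizes and absorb the sign of $r_g$ into $\varepsilon_g$. The sum becomes

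$$2\sum_g\varepsilon_gh_g\min\big(1,\lambda|r_g|/(2h_g)\big).$$

Order the regions by decreasing $|r_g|/h_g$. For every $\lambda$, the minima then form a nonincreasing sequence in $[0,1]$. Summation by parts bounds the sum by $2\max_m|\sum_{g\le m}\varepsilon_gh_g|$. By Doob's $L^2$ inequality, this has expectation at most $4\sqrt H$.

Thus $\mathbb E\Gamma\le10\sqrt H$. Each $\phi_g$ depends only on $N_g$ and lies in $[0,h_g]$, so bounded differences gives the tail bound.

*Step 2: adding the overflow.* For $b=b^*$, Eq. (8) follows from $F(b^*)\ge\tau\sigma(\Phi^*-M)$. For $b\ne b^*$, put

$$R:=\|b-b^*\|_*,\quad\ell_g:=Rh_g,\quad X_g:=\langle N_g,a_g-b\rangle,\quad s_g:=\|a_g-b\|_g .$$

By Eq. (9), $|X_g-r_g|\le\ell_g$ and $|s_g-d_g|\le\ell_g$. Hence

$$|X_g|=\min(|X_g|,\ell_g)+(|X_g|-\ell_g)_+\ \ge\ R\,\phi_g\Big(\frac1R,\frac{b-b^*}R\Big)+(|r_g|-2\ell_g)_+ .$$

We sum over $g$, and use the definition of $\Gamma$ together with Eq. (4):

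$$F(b)\ge\sum_g\Big[\tfrac12\min(\sigma s_g,\ell_g)+(|r_g|-2\ell_g)_+\Big]-R\Gamma. \tag{10}$$

Suppose that $g$ is not hidden, and let $z:=\tau\sigma s_g$. Then $|r_g|\ge\tau\sigma d_g\ge z-\ell_g$. The bracket in Eq. (10) is therefore at least

$$\tfrac12\min(z,\ell_g)+(z-3\ell_g)_+\ge\tfrac16\min(z,3\ell_g)+\tfrac16(z-3\ell_g)_+=\frac{\tau\sigma}6s_g .$$

If $g$ is hidden, the bracket is at least

$$\frac\sigma2\min(s_g,\ell_g)\ge\frac\sigma2(s_g-d_g)_+\ge\frac{\tau\sigma}6(s_g-d_g).$$

So the brackets sum to at least $\frac{\tau\sigma}6(\Phi(b)-M)$. Finally, Eq. (9) gives

$$R\le\sum_g\|b-b^*\|_g\le\Phi(b)+\Phi^*\le2\Phi(b).$$

Substituting into Eq. (10) proves Eq. (8). ∎

*Proof of Theorem 4.3.* Let $\tau:=\rho/7$ and $C:=3\cdot10^6$. Call column $j$ *regular* if $\Gamma_j\le\tau\sigma/24$. By Eq. (8), a regular column satisfies

$$F_j(b)\ge\frac{\tau\sigma}{12}\big(\Phi_j(b)-2M_j\big)\qquad\text{for all }b\in[0,1]^k. \tag{11}$$

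Let $m=1$ in part (a) and $m=k$ in part (b), and put $x:=\sqrt{\ln(7m/\rho)/2}$. Then $(10+x)^2\le104\ln(7m/\rho)$. The assumption on $H$ gives $(10+x)\sqrt H\le\rho\sigma/168=\tau\sigma/24$. Hence each column is irregular with probability at most $\tau/m$.

Define

$$S:=\sum_j\Phi_j^*,\qquad W:=\sum_j\big(2M_j+\Phi_j^*\,\mathbf 1[j\text{ is irregular}]\big).$$

Then $\mathbb EW\le3\tau S$. By Markov's inequality, $W\le S/2$ with probability at least $1-6\tau$. (If $S=0$, then $W=0$.) Assume that this event holds.

For (a), apply Eq. (11) to the regular columns of $\hat B$, and $F_j\ge0$ to the others:

$$2N\,\texttt{res}\ge\frac{\tau\sigma}{12}(S-W)\ge\frac{\tau\sigma}{24}S .$$

Let $B^*$ be the matrix whose $j$th column minimizes $\Phi_j$. Then $\texttt{dev}(B^*)=S/N\le K\cdot\texttt{res}$. Part (a) now follows from Lemma 4.1 and Eq. (6).

For (b), all columns are regular with probability at least $1-\tau$, so the total failure probability is at most $7\tau=\rho$. In this case, for every $B\in[0,1]^{k\times k}$,

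$$2N\,\texttt{res}(B)\ge\frac{\tau\sigma}{12}\big(N\,\texttt{dev}(B)-S/2\big)\ge\frac{\tau\sigma}{24}N\,\texttt{dev}(B).$$

Thus $\texttt{dev}(B)\le K\cdot\texttt{res}(B)$, and Lemma 4.1 completes the proof. ∎

## B. Proofs for Section 5

Both constructions use a vector $\chi\in\{-1,0,1\}^k$ with $\lfloor k/2\rfloor\ge k/3$ entries of each sign. In both, all cell sizes lie in $[1/2,1]$, so

$$\frac1{2nk}\le\frac{N_g^y}N\le\frac2{nk}. \tag{12}$$

### B.1. Proof of Theorem 5.1

Define $u\in(0,1/4]$ by $\nu=192\sigma u^2k^{-3/2}$. Put $\gamma:=6\sigma$, $\delta:=\gamma/\sqrt k\le1/8$ and $\mu:=u/(k-1)$. Let $p$ be the distribution with mass $1-u$ on label $0$ and mass $\mu$ on each other label. For $j\ne0$ and $|x|\le1$, define the distribution

$$p_{j,x}:=p+\mu x(e_j-e_0),$$

where $e_j$ is the point mass at $j$.

*The instances.* For each region, draw the following independently of each other and of the other regions:

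- the vector $N_g$, uniform on $[1-\gamma,1]^k$;
- a type $J\sim p$;
- a number $\theta$, uniform on $[0,3\delta]$;
- a fair coin.

In the first instance, all rows of $A_g$ equal $p$ if $J=0$, and equal $p_{J,\theta}$ otherwise.

For the second instance, let

$$X:=\frac{\langle N_g,\chi\rangle}{2\sum_yN_g^y},\qquad\theta':=\theta-X .$$

Call the region *switched* if $J\ne0$, the coin shows heads, $|X|\le\delta$ and $\theta'\in[\delta,2\delta]$. In a switched region, row $y$ is $p_{J,\,\theta'+\chi^y/2}$. The other regions are as in the first instance. Since

$$\sum_yN_g^y(\theta'+\chi^y/2)=\theta\sum_yN_g^y,$$

the two instances have identical `Inputs`.

*Smoothness.* In both instances, the pairs $(A_g,N_g)$ are independent across regions. In the first, $N_g$ is also independent of $A_g$, so the instance is $2\sigma$-smooth by Example 3.2. For the second, it therefore suffices to show that the conditional law of $N_g$ given $A_g$ has density at most $2$ relative to the uniform law.

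The variable $\langle N_g,\chi\rangle$ has mean zero and variance at most $k\gamma^2/12$, and $|X|\le|\langle N_g,\chi\rangle|/k$. So Chebyshev's inequality gives $\mathbb P[|X|\le\delta]\ge11/12$. There are three cases, and in each the stated information determines $A_g$.

- Given $J=0$, the law of $N_g$ is uniform.
- Given $J\ne0$, $\theta$, and that the region is not switched, the uniform law is reweighted by a function with values in $\{1/2,1\}$. The relative density is at most $2$.
- Given $J$, $\theta'$, and that the region is switched, $N_g$ is uniform conditioned on $|X|\le\delta$. This is because $|X|\le\delta$ and $\theta'\in[\delta,2\delta]$ imply $\theta'+X\in[0,3\delta]$, where the density of $\theta$ is constant. The relative density is at most $12/11$.

Hence the second instance is $\sigma$-smooth.

For each $j\ne0$, a region is switched and has type $j$ with probability $\frac\mu6\mathbb P[|X|\le\delta]>\mu/7$. By the law of large numbers, the following holds with probability tending to $1$: at most $2un\le n/2$ regions have a nonzero type, and each nonzero type has at least $\mu n/7$ switched regions. Assume this from now on.

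*The first instance is nearly fair.* Take every baseline row to be $p$. Eq. (2) holds with $\eta=0$ in regions of type $0$, and with $\eta=\mu\theta/(1-u)\le4\mu\delta$ in the others. By Eq. (12),

$$\texttt{unfairness}\le16u\mu\delta\le192\sigma u^2k^{-3/2}=\nu .$$

*The second instance is unfair.* Fix a label $y$ with $\chi^y=-1$, and let $q$ be any baseline row for it. In a switched region of type $j$, we have $A_g^{yj}=\mu(1/2+\theta')\le3\mu/4$.

Suppose first that $q^j>7\mu/8$ for at least half of the labels $j\ne0$. Every switched region of such a type has $\eta_g^y\ge1/7$, so

$$\sum_g\eta_g^y\ge\frac{k-1}2\cdot\frac{\mu n}7\cdot\frac17=\frac{un}{98}.$$

Otherwise, $\mathrm{TV}(p,q)\ge\frac{k-1}2\cdot\frac\mu8=u/16$. Then every region of type $0$ has $\eta_g^y\ge u/16$, so $\sum_g\eta_g^y\ge un/32$.

Summing over the at least $k/3$ such labels and using Eq. (12),

$$\texttt{unfairness}\ge\frac u{588}\ge\frac{k^{3/4}\sqrt{\nu/\sigma}}{9000}.$$

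*The errors differ.* Let $k=2$ and $\chi=(1,-1)$, so that $\mu=u$. Switching raises the false positive rate of a region by $u(1/2-X)$ and its false negative rate by $u(1/2+X)$. Both increases are at least $3u/8$. By Eq. (12), the error rises by at least

$$\frac{un}7\cdot\frac2{4n}\cdot\frac{3u}8\ge\frac{u^2}{40}\ge\frac\nu{3000\sigma}.\qquad∎$$

### B.2. Proof of Theorem 5.2

Let the cell sizes be independent and uniform on $[1/2,1]$. Fix signs $\omega_g\in\{-1,1\}$, with at least $\lfloor n/2\rfloor\ge n/3$ regions of each sign. The classifier predicts only the labels $0$ and $1$, with

$$A_g^{y1}=(1+\omega_g\chi^y)/2 .$$

By Example 3.2, this instance is $(1/6)$-smooth.

If $\chi^y\ne0$ and $\omega_g\ne\omega_{g'}$, then $\mathrm{TV}(A_g^y,A_{g'}^y)=1$. So $\eta_g^y+\eta_{g'}^y\ge1$ for every baseline. There are at least $2k/3$ such labels and at least $n/3$ disjoint such pairs of regions. By Eq. (12), $\texttt{unfairness}\ge1/9$.

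Let $r_g:=\omega_g\langle N_g,\chi\rangle$. Suppose that some $x\in[-1,1]^k$ satisfies $\langle N_g,x\rangle=r_g$ for all $g$. Then the common confusion matrix with $B^{y1}=(1+x^y)/2$ and $B^{y0}=1-B^{y1}$ is a perfectly fair explanation, so $V_1=0$. By the separation theorem, such an $x$ exists if every unit vector $z\in\mathbb R^n$ satisfies

$$\langle z,r\rangle\le Q(z):=\sum_y\Big|\sum_gz_gN_g^y\Big|. \tag{13}$$

The density bound in Example 3.2, together with Eq. (4), gives $\mathbb EQ(z)\ge k/12$. Let $\Delta:=\sup_{\|z\|_2\le1}(\mathbb EQ(z)-Q(z))\ge0$. The terms of $Q$ are independent across labels, so symmetrization and contraction give

$$\mathbb E\Delta\le2\,\mathbb E\Big\|\sum_y\varepsilon_y(N_g^y)_{g\in\mathcal G}\Big\|_2\le2\sqrt{nk}.$$

Each $r_g$ has mean zero and variance at most $k$, so $\mathbb E\|r\|_2\le\sqrt{nk}$. By Markov's inequality, with probability at least $0.9$,

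$$\Delta+\|r\|_2\le30\sqrt{nk}\le k/12 .$$

In that case $Q(z)\ge k/12-\Delta\ge\|r\|_2$ for every unit vector $z$, which proves Eq. (13). ∎
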